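# A SHORT PROOF OF THE WEAK SUBGRADIENT FORMULAS FOR DIRECTIONAL DERIVATIVES AND RADIAL EPIDERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the representation theorems of Kasimbeyli and Mammadov for real-valued functions on a Euclidean or, more generally, Hilbert space. Such a function has a real-valued radial epiderivative at a point exactly when it is weakly subdifferentiable there, and this epiderivative is the pointwise supremum of the weak subgradients. The corresponding theorem for directional derivatives is false as originally printed, and we prove its exact form. If the directional derivative is bounded below near zero and minorizes the increment of the function, then the supremum is its lower semicontinuous hull. Hence the printed formula holds precisely in the directions at which the derivative is lower semicontinuous. Both theorems follow from one inequality, without compactness or separation arguments.

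**Key words.** weak subdifferential, directional derivative, radial epiderivative, lower semicontinuity, nonconvex analysis

**AMS subject classifications.** 49J52, 90C26, 90C46

**1. Introduction.** The directional derivative of a finite convex function on $\mathbb R^n$ can be recovered from its subgradients by the max formula. A nonconvex function may have no subgradients at all. For this reason Azimov and Gasimov [1] replaced linear minorants by minorants of the form $\langle x^*,\cdot\rangle-c\|\cdot\|$. The pairs $(x^*,c)$ so obtained are called weak subgradients.

Kasimbeyli and Mammadov [8] extended the max formula to this setting. Their main results express a positively homogeneous function [8, Theorem 4.3], a directional derivative [8, Theorem 4.5], and a radial epiderivative [8, Theorem 4.6] as suprema of weak subgradients. They first treat homogeneous functions, by solving a linear system for a candidate pair and testing it through a compactness argument with two cases. They then compare the weak subdifferential of the function with those of its derivatives.

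The first two statements need a correction. A supremum of continuous functions is lower semicontinuous, and their hypotheses do not force the derivative to be so (Example 2.3). We therefore compute the supremum under the original hypotheses, with nothing added. This proves the printed formula in every case in which it is true. The third statement is proved as printed.

The subject has been developed in several directions. Optimality conditions were derived in [9], and partial extensions to reflexive Banach spaces were given in [6]. To our recollection these later papers already impose lower semicontinuity, and we claim no priority for that hypothesis. Dinc Yalcin and Kasimbeyli [2, section 5] construct weak subgradients from the radial epiderivative along the lines of [8]. Recently Peng, Kasimbeyli, Flores-Bazán, and Yao [10, Theorem 2.9] characterized the existence of a weak subgradient by nonlinear cone separation. Representations by general superlinear functions go back to Demyanov and Rubinov; see [5] for the history.

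Our ingredients are not new. The test pairs are those of [8], reparametrized. The identity $\|u-h\|^2=2-2\langle h,u\rangle$ for unit vectors is used for cone separation in [10, Proposition 2.7]. Forcing convergence by a growing quadratic penalty is the standard argument for Moreau envelopes [11, Chapter 1].

The simplification lies in how these are combined. We test the function itself, at a level *above* the supremum. Every test pair then fails to be a weak subgradient, and the points at which the pairs fail supply the sequence needed for both theorems. This removes the linear system, the subsequence and its two cases, and the comparison of subdifferentials. No result from the literature is used in the proofs.

Sections 2 and 3 contain the definitions, the easy inequalities, and the counterexample. The representation theorems are proved in section 4, and section 5 concludes.

**2. Weak subdifferentials.** Throughout, $X$ is a real Hilbert space, $F:X\to\mathbb R$ is a function, and $\bar x\in X$. The setting of [8, section 4] is $X=\mathbb R^n$ with the Euclidean norm. In $\liminf_{u\to h}$ the value $u=h$ is allowed. Thus $h\mapsto\liminf_{u\to h}f(u)$ is the lower semicontinuous hull of $f$.

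DEFINITION 2.1. *A pair $(x^*,c)\in X\times\mathbb R_+$ is a weak subgradient of $F$ at $\bar x$ if*

$$F(\bar x+u)-F(\bar x)\ge\langle x^*,u\rangle-c\|u\|\quad\text{for all }u\in X.\tag{2.1}$$

*These pairs form the weak subdifferential $\partial^wF(\bar x)$. If it is nonempty, $F$ is weakly subdifferentiable at $\bar x$.*

Weak subdifferentiability is equivalent to the *lower Lipschitz* condition: for some $L\ge0$,

$$F(\bar x+u)-F(\bar x)\ge-L\|u\|\quad\text{for all }u\in X.\tag{2.2}$$

Indeed, (2.2) says that $(0,L)\in\partial^wF(\bar x)$, and (2.1) implies (2.2) with $L=\|x^*\|+c$.

When (2.2) holds, put

$$\sigma(h)=\sup\{\langle x^*,h\rangle-c\|h\|:(x^*,c)\in\partial^wF(\bar x)\}.$$

As a supremum of continuous positively homogeneous functions, $\sigma$ is lower semicontinuous and positively homogeneous. Moreover,

$$-L\|u\|\le\sigma(u)\le F(\bar x+u)-F(\bar x)\quad\text{for all }u\in X.\tag{2.3}$$

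In particular, $\sigma$ is finite and $\sigma(0)=0$.

We call $F$ *directionally differentiable* at $\bar x$ if the limit

$$F'(\bar x)(u)=\lim_{t\downarrow0}\frac{F(\bar x+tu)-F(\bar x)}{t}$$

exists and is finite for every $u\in X$. The function $F'(\bar x)$ is then positively homogeneous and vanishes at $0$.

*Remark* 2.2. Suppose that $F$ is directionally differentiable at $\bar x$ and satisfies (2.2). Applying (2.3) to $tu$, dividing by $t$, and letting $t\downarrow0$ gives $\sigma\le F'(\bar x)$. Since $\sigma$ is lower semicontinuous,

$$\sigma(h)\le\liminf_{u\to h}F'(\bar x)(u)\quad\text{for all }h\in X.\tag{2.4}$$

The next example shows that the lower limit in (2.4) matters, even for continuous $F$.

*Example* 2.3. Let $X=\mathbb R^2$, $\bar x=0$, and

$$F(x_1,x_2)=\begin{cases}\max\{0,\;x_1-|x_2|/x_1\}&\text{if }x_1>0,\\0&\text{if }x_1\le0.\end{cases}$$

This function is continuous off the line $x_1=0$, and also on it because $0\le F(x)\le|x_1|$. Its directional derivative is

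$$F'(0)(h)=\begin{cases}h_1&\text{if }h_1>0\text{ and }h_2=0,\\0&\text{otherwise.}\end{cases}$$

Thus $0\le F'(0)\le F-F(0)$, and all hypotheses of [8, Theorem 4.5] hold (they are Assumption 4.2 below). However, (2.4) gives

$$\sigma(1,0)\le0<1=F'(0)(1,0).$$

So the conclusion $F'(\bar x)=\sigma$ of that theorem fails. The homogeneous function $f=F'(0)$ contradicts [8, Theorem 4.3] in the same way. The slip occurs in [8, (4.12)], where the term $f(x_k)(\langle h,x_k\rangle-1)$ should be $f(h)\langle h,x_k\rangle-f(x_k)$.

**3. Radial epiderivatives.** We use the definition of Kasimbeyli [7]; the notion originates with Flores-Bazán [3]. Write $\bar y=F(\bar x)$. The closed radial cone of the epigraph at $(\bar x,\bar y)$ is

$$R=\operatorname{cl}\{(u,\alpha)\in X\times\mathbb R:\ F(\bar x+tu)-F(\bar x)\le t\alpha\text{ for some }t>0\}.\tag{3.1}$$

Equivalently, $R$ is the smallest closed cone containing $\operatorname{epi}F-(\bar x,\bar y)$.

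DEFINITION 3.1. *A function $D_rF(\bar x,\bar y):X\to\mathbb R$ is the radial epiderivative of $F$ at $(\bar x,\bar y)$ if its epigraph is $R$.*

If this function exists, then by definition $D_rF(\bar x,\bar y)(h)=\min\{\alpha:(h,\alpha)\in R\}$. The following fact is known in $\mathbb R^n$; see [2, Theorem 6] and [10, Theorem 2.9].

LEMMA 3.2. *If $F$ has a radial epiderivative at $(\bar x,\bar y)$, then (2.2) holds for some $L\ge 0$.*

*Proof.* Otherwise there are $v_k\in X$ with $t_k:=F(\bar x)-F(\bar x+v_k)>k\|v_k\|$. Then $(v_k/t_k,-1)\in R$ and $v_k/t_k\to0$, so $(0,-1)\in R$. As $R$ is a cone, $D_rF(\bar x,\bar y)(0)\le-s$ for all $s>0$, which is impossible. $\square$

**4. Main results.** The following lemma is the only substantial step.

LEMMA 4.1. *Suppose that (2.2) holds. If $h\ne0$ and $\alpha>\sigma(h)$, then there are $t_k>0$ and $u_k\to h$ such that*

$$F(\bar x+t_ku_k)-F(\bar x)<t_k\alpha\quad\text{for all }k.$$

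*Proof.* The assertion is invariant under positive scaling of $(h,\alpha)$, so let $\|h\|=1$. For each integer $k>|\alpha|$, consider the pair $(kh,\,k-\alpha)\in X\times\mathbb R_+$. It is not a weak subgradient, because

$$\langle kh,h\rangle-(k-\alpha)\|h\|=\alpha>\sigma(h).$$

Hence it violates (2.1) at some vector, necessarily nonzero, which we write as $t_ku_k$ with $t_k>0$ and $\|u_k\|=1$. Dividing by $t_k$ and using (2.2), we get

$$-L\le\frac{F(\bar x+t_ku_k)-F(\bar x)}{t_k}<k\langle h,u_k\rangle-(k-\alpha)=\alpha-\frac k2\|u_k-h\|^2.\tag{4.1}$$

The quotient is therefore less than $\alpha$, and $\|u_k-h\|^2<2(\alpha+L)/k\to0$. $\square$

We turn to directional derivatives. The hypotheses are exactly those of [8, Assumption 4.4].

*Assumption* 4.2. The function $F$ is directionally differentiable at $\bar x$, the derivative $F'(\bar x)$ is bounded below on a neighborhood of $0$, and

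$$F(\bar x+u)-F(\bar x)\ge F'(\bar x)(u)\quad\text{for all }u\in X.\tag{4.2}$$

THEOREM 4.3. *Under Assumption 4.2, $F$ is weakly subdifferentiable at $\bar x$ and*

$$\sup\{\langle x^*,h\rangle-c\|h\|:(x^*,c)\in\partial^wF(\bar x)\}=\liminf_{u\to h}F'(\bar x)(u)\quad\text{for all }h\in X.\tag{4.3}$$

*In particular, the supremum equals $F'(\bar x)(h)$ if and only if $F'(\bar x)$ is lower semicontinuous at $h$.*

*Proof.* Write $f=F'(\bar x)$. Being positively homogeneous and bounded below near $0$, it satisfies $f\ge-L\|\cdot\|$ for some $L\ge0$. So (4.2) gives (2.2), and (2.4) gives the inequality "$\le$" in (4.3).

The reverse inequality holds at $h=0$, since $\sigma(0)=0=f(0)$. For $h\ne0$ and any $\alpha>\sigma(h)$, Lemma 4.1 and (4.2) give $u_k\to h$ with

$$t_kf(u_k)=f(t_ku_k)\le F(\bar x+t_ku_k)-F(\bar x)<t_k\alpha.$$

Hence $\liminf_{u\to h}f(u)\le\alpha$. Let $\alpha\downarrow\sigma(h)$. $\square$

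If $F$ is Lipschitz near $\bar x$, then $F'(\bar x)$ is Lipschitz, and [8, Theorem 4.5] holds as printed. This includes finite convex functions on $\mathbb R^n$. We also obtain the exact form of [8, Theorem 4.3].

COROLLARY 4.4. *Let $f:X\to\mathbb R$ be positively homogeneous and bounded below near $0$. Then $\partial^wf(0)\neq\emptyset$ and*

$$\sup\{\langle x^*,h\rangle-c\|h\|:(x^*,c)\in\partial^wf(0)\}=\liminf_{u\to h}f(u)\quad\text{for all }h\in X.$$

*Proof.* Apply Theorem 4.3 with $F=f$ and $\bar x=0$, noting that $f'(0)=f$. $\square$

For radial epiderivatives no correction is needed. The next theorem is [8, Theorem 4.6], extended to Hilbert spaces.

THEOREM 4.5. *The function $F$ has a radial epiderivative at $(\bar x,\bar y)$ if and only if it is weakly subdifferentiable at $\bar x$. In that case, for all $h\in X$,*

$$D_rF(\bar x,\bar y)(h)=\min\{\alpha:(h,\alpha)\in R\}=\sup\{\langle x^*,h\rangle-c\|h\|:(x^*,c)\in\partial^wF(\bar x)\}.$$

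*Proof.* The "only if" part is Lemma 3.2. It remains to show that (2.2) implies $R=\operatorname{epi}\sigma$.

The set $\operatorname{epi}\sigma$ is a closed cone, and by (2.3) it contains $\operatorname{epi}F-(\bar x,\bar y)$. Hence it contains $R$. Conversely, let $\alpha>\sigma(h)$. If $h\ne0$, then $(h,\alpha)\in R$ by Lemma 4.1 and (3.1). If $h=0$, the same holds because $\alpha>0$. Since $R$ is closed, $\operatorname{epi}\sigma\subset R$. $\square$

Together, Theorems 4.3 and 4.5 give the exact form of [8, Theorem 4.7].

COROLLARY 4.6. *Under Assumption 4.2, the radial epiderivative $D_rF(\bar x,\bar y)$ exists and is the lower semicontinuous hull of $F'(\bar x)$. The equalities $F'(\bar x)(h)=D_rF(\bar x,\bar y)(h)=\sigma(h)$ hold if and only if $F'(\bar x)$ is lower semicontinuous at $h$.*

*Remark* 4.7. On $\mathbb R^n$, Theorems 4.3 and 4.5 remain valid for another norm if and only if that norm is strictly convex.

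Suppose that it is. In Lemma 4.1, replace $kh$ by $kp$, where $p$ is a functional of dual norm one with $\langle p,h\rangle=1$. The right side of (4.1) becomes $\alpha-k(1-\langle p,u_k\rangle)$, which is at most $\alpha$, and so $\langle p,u_k\rangle\to1$. Since $h$ is the only maximizer of $p$ on the compact unit sphere, $u_k\to h$. The other proofs are unchanged.

Suppose instead that the unit sphere contains a segment $[a,b]$, $a\ne b$, with midpoint $h$. Let $F$ be the distance to $\mathbb R_+a\cup\mathbb R_+b$, and let $\bar x=0$. Then $F$ is nonnegative, continuous, and positively homogeneous, so $F'(0)=D_rF(0,0)=F$. Every function $\langle x^*,\cdot\rangle-c\|\cdot\|$ is affine on $[a,b]$. Therefore

$$\sigma(h)\le\tfrac12\bigl(F(a)+F(b)\bigr)=0<F(h).$$

A related condition on the unit ball governs separation by Bishop–Phelps cones [4].

*Remark* 4.8. The optimality criterion [8, Theorem 4.9] is unaffected by Example 2.3, since it needs no representation formula. Let $\bar x\in S\subset X$, and let $\partial^w_SF(\bar x)$ be the set of pairs satisfying (2.1) whenever $\bar x+u\in S$. The criterion states that $\bar x$ minimizes $F$ on $S$ if and only if

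$$\sup\{\langle x^*,x-\bar x\rangle-c\|x-\bar x\|:(x^*,c)\in\partial_S^wF(\bar x)\}\ge0\quad\text{for all }x\in S.$$

Necessity holds because $(0,0)\in\partial_S^wF(\bar x)$ at a minimizer. Sufficiency holds because the supremum is at most $F(x)-F(\bar x)$.

**5. Conclusions.** For a real-valued function on a Hilbert space that is lower Lipschitz at a point, inequality (4.1) identifies the supremum of the weak subgradients with the radial epiderivative. Under Assumption 4.2, the same inequality identifies it with the lower semicontinuous hull of the directional derivative. Lower semicontinuity of that derivative is thus both necessary and sufficient for the nonconvex max formula of [8], in its supremum form, under those hypotheses.
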